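\documentclass[onecolumn]{autart}
\usepackage{natbib}
\usepackage{amsmath,amssymb,theorem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\real}{{\mathbb{R}}}
\newcommand{\E}{{\mathbb{E}}}
\newcommand{\Ball}{{\mathcal{B}}}
\newcommand{\Sq}{S_{\mathrm{q}}}
\newcommand{\dive}{\operatorname{div}}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\oprocendsymbol}{\hbox{$\bullet$}}
\newcommand{\oprocend}{\relax\ifmmode\else\unskip\hfill\fi\oprocendsymbol}

\begin{document}

\begin{frontmatter}

\title{A Data-Rate Theorem for Self-triggered Pursuit of a Slower Evader}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper asks how much information about an evader is needed to capture it. A fixed number of pursuers with maximum speed $1$ move freely in $\real^d$, $d\ge2$, and schedule their own samples. The evader has maximum speed $\nu\in(0,1)$, starts at distance $D$ and watches the pursuers. We show that, as the capture radius $\epsilon$ tends to zero, the answer is governed by $S=(d-1)(1+\nu)/(1-\nu)$. Whatever the sensor, the memory and the time allowed, the evader can force the samples to carry $(S-o(1))\log_2(D/\epsilon)$ bits of mutual information. Conversely, one pursuer with a suitably designed noisy sensor captures with probability one using at most $(S+C_0+o(1))\log_2(D/\epsilon)$ bits of mutual information, where $C_0$ is an absolute constant. The same two exponents bound the best probability of capture without any samples. We also construct a deterministic quantized law that guarantees capture. As $\epsilon\to0$, its worst-case number of bits is within a factor $26$ of the lower bound, and this factor tends to one as $d$ grows. The lower bound comes from an evader that mirrors the pursuer's velocity in the line of sight.
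\end{abstract}

\end{frontmatter}

\section{Introduction}\label{se:intro}
We study a continuous-time pursuit problem in which the pursuers learn about a slower evader only through samples that they request. \citet{ANP15b} asked how few samples suffice for capture, how inaccurate the samples may be, and how much is gained by remembering them. They left the case of several pursuers for future work. These questions concern one resource, the information delivered to the pursuers. A count of samples does not measure it, since an exact sample has infinitely many bits and a very noisy one has almost none. We seek the least total information with which capture is possible, when the sensor, the sampling times and the motion can all be designed.

\paragraph*{Literature review:} Two lines of work bear on this question. The first is pursuit with limited sensing. Let $D$ be the initial separation, $\epsilon$ the capture radius and $\nu<1$ the speed ratio. With continuous sensing, capture takes time at most $(D-\epsilon)/(1-\nu)$ \citep{Isaacs}. \citet{ANP15a} achieve this time with finitely many exact samples. Their bound on the number of samples is of order $(1-\nu)^{-3/2}\ln(D/\epsilon)$ as $\nu\to1$, and \citet{ANP15b} extend their law to samples with small relative error. \citet{Maity23a} lowers the number of exact samples to $\lfloor\ln(D/\epsilon)/\ln(1/\nu)\rfloor$ by sending the pursuer to the last sensed position. As in our model, his evader watches the pursuer and a remote sensor answers the pursuer's requests. Optimal evasion between samples is studied by \citet{MVSD24}, intermittent communication in linear-quadratic games by \citet{Maity23b}, and tracking under worst-case localization error by \citet{Rote} and \citet{KS13}. Each of these works fixes the type of measurement in advance.

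The second line concerns data rates in control. A linear system can be stabilized over a channel only if the channel keeps up with the rate at which the unstable modes expand volume \citep{WB99,TM04,NE04}. Invariance entropy extends this idea to nonlinear systems \citep{CK09}, and \citet{KTCF17} compare time- and event-triggered transmission. In search theory, \citet{KSJ16} obtain information rates for locating a target that moves at constant velocity and does not react to the searcher. The agents in our problem have no unstable modes, so any expansion of volume has to be produced by the evader's reaction to the pursuers. We know of no earlier data-rate theorem for capture in this game.

\paragraph*{Contribution:} For single-integrator agents in $\real^d$, we determine the information needed per halving of the capture radius, in the limit $\epsilon\to0$, up to an additive absolute constant. It lies between $S$ and $S+C_0$ bits, where
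\begin{equation}\label{eq:S}
S=(d-1)\,\frac{1+\nu}{1-\nu}.
\end{equation}
This holds for every $d\ge2$, every $\nu\in(0,1)$ and every fixed number of pursuers. The lower bound covers all sensors, unlimited memory, randomization and unlimited time, against an evader that watches the pursuers. The upper bound uses one pursuer and a noisy sensor that we design. We also give a deterministic law with quantized samples that needs at most $26S$ bits per halving, and $(1+o(1))S$ bits as $d\to\infty$. In the plane, for $\nu$ close to $1$ and small $\epsilon$, its total number of \emph{bits} is smaller than the bound of \citet{ANP15a} on the number of \emph{exact samples}.

The main new ingredient is an evasion law that preserves a power-law density of relative positions, however the pursuer moves. Several of the tools are borrowed. Divergence inequalities for densities appear in \citet{Rantzer}, and evasion from many pursuers on well-separated scales goes back to \citet{Chernousko}. Our quantizer zooms in the manner of \citet{BL00} and uses the random covering argument of \citet{Rogers}. Our noisy sensor is a Doob transform of a reference process, as in the control problems of \citet{Todorov}.

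\paragraph*{Organization:} Section~\ref{se:statement} gives the model and states the main theorem. Section~\ref{se:lower} proves the lower bound. Section~\ref{se:quantized} designs the quantized law, and Section~\ref{se:noisy} designs the noisy sensor and completes the proof. The three longer derivations are in the Appendix.

\paragraph*{Notation:} We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm, $x\cdot y$ for the inner product, and $\eta=1-\nu$. Mutual information $I(\cdot\,;\cdot)$ is measured in nats. We use its standard properties, and Kraft's inequality, as given in \citet{CT06}.

\section{Problem statement}\label{se:statement}
There are $k\ge1$ pursuers at positions $r_1,\dots,r_k\in\real^d$, where $d\ge2$, and one evader at $r_e\in\real^d$. They move according to
\[
\dot r_i=u_i,\quad\|u_i\|\le1,\qquad\qquad \dot r_e=u_e,\quad\|u_e\|\le\nu,
\]
with measurable controls and $0<\nu<1$. The initial positions are known to all agents, and $D=\min_i\|r_e(0)-r_i(0)\|>0$. Given $\epsilon\in(0,D)$, \emph{capture} occurs if $\min_i\|r_e(t)-r_i(t)\|\le\epsilon$ at some time $t$. There is no deadline, and $t$ need not be a sampling time.

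A \emph{scheme} describes the motion and the sensing of the pursuers. Let $t_0=0$. At time $t_j$ the pursuers share the readings $M_1,\dots,M_j$. As a function of these, they choose the next sampling time $t_{j+1}\in[t_j,\infty]$ and their paths up to that time. The value $\infty$ means that sampling stops. Otherwise $M_{j+1}$ is drawn from a distribution, specified by the scheme, that may depend on the earlier readings and on the evader's path up to $t_{j+1}$. Readings take values in standard Borel spaces and all maps are measurable. The number $N$ of samples must be finite almost surely, and $M=(M_1,\dots,M_N)$ is called the \emph{record}. Random choices by the pursuers are included as readings that ignore the evader. Since sampling is self-triggered, the sampling times carry no information beyond the record.

An evader \emph{policy} consists of a random seed $\Xi$, independent of the sensor's noise, and a rule that determines the evader's path on each interval $[0,t]$ from $\Xi$ and the pursuers' paths on $[0,t]$. A scheme is \emph{capturing} if capture has probability one against every policy. We consider three quantities.

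The first is the least information needed for capture,
\[
I^*(\epsilon)=\inf_{\text{capturing schemes}}\ \sup_{\text{policies}}\ I(\Xi;M).
\]
By the chain rule, $I(\Xi;M)$ is the sum of what each reading reveals about the evader's path, given the earlier readings. It is thus the directed information \citep{Massey} from the evader to the pursuers.

The second counts bits in the worst case. A scheme is \emph{quantized} if its readings are deterministic and each belongs to a prefix-free set of nonempty binary words, which may depend on the earlier readings. Let $B^*(\epsilon)$ be the least worst-case total length of the record among capturing quantized schemes.

The third concerns pursuers that receive no information. Let $P^*(\epsilon)$ be the supremum, over all probability distributions on the pursuers' paths, of the probability of capture guaranteed against every policy.

A quantized scheme that uses at most $B$ bits has at most $2^B$ records. Blind pursuers can choose one of these uniformly and follow the corresponding paths. For each value of the seed, they reproduce the play of the scheme with probability at least $2^{-B}$. Hence
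\begin{equation}\label{eq:basic}
I^*(\epsilon)\le B^*(\epsilon)\ln2,\qquad \ln\frac1{P^*(\epsilon)}\le B^*(\epsilon)\ln2 .
\end{equation}

\begin{theorem}[Data Rate of Capture]\label{thm:main}
There is an absolute constant $C_0$ with the following property. Fix $d\ge2$, $\nu\in(0,1)$, $k\ge1$ and the initial positions, and let $S$ be given by~\eqref{eq:S}. Then, as $\epsilon\to0$,
\begin{align}
S-o(1)&\le\frac{I^*(\epsilon)}{\ln(D/\epsilon)}\le S+C_0+o(1),\label{eq:mainI}\\
S-o(1)&\le\frac{\ln(1/P^*(\epsilon))}{\ln(D/\epsilon)}\le S+C_0+o(1),\label{eq:mainP}\\
S-o(1)&\le\frac{B^*(\epsilon)}{\log_2(D/\epsilon)}\le\Sq+o(1),\label{eq:mainB}
\end{align}
where
\[
\Sq=\frac{\big(\sqrt{d(1+\nu)}+\sqrt{2\ln(90d^3)}\big)^2}{1-\nu}.
\]
Moreover $\Sq\le26S$, and $\Sq/S\to1$ as $d\to\infty$, uniformly in $\nu$.
\end{theorem}

The terms $o(1)$ may depend on $d$, $\nu$ and $k$. The constant $C_0$ depends on none of them.

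\section{Information Required for Capture}\label{se:lower}

\subsection{Mirror Law for the Evader}
Consider first one pursuer, with position $r_p$ and velocity $u$. Put $x=r_e-r_p$, $\rho=\|x\|$ and $n=x/\rho$. Suppose that the evader reflects $u$ in the line of sight and scales it by $\nu$,
\begin{equation}\label{eq:mirror}
u_e=\nu\big(2(n\cdot u)n-u\big).
\end{equation}
For fixed $u$, differentiation in $x$ gives
\begin{equation}\label{eq:div}
\dive n=\frac{d-1}{\rho},\qquad \dive\big(2(n\cdot u)n-u\big)=\frac{2(d-1)\,n\cdot u}{\rho}.
\end{equation}
It follows that
\[
\dive\big(\rho^q(u_e-u)\big)=\rho^{q-1}(n\cdot u)\big(2\nu(d-1)-(1-\nu)q\big).
\]
The right side vanishes for \emph{every} $u$ when $q=2\nu(d-1)/(1-\nu)=S-(d-1)$. Thus no motion of the pursuer alters the density $\rho^q$ of relative positions. The flux of this density into the capture ball is $O(\epsilon^{q+d-1})=O(\epsilon^S)$ per unit time, which explains~\eqref{eq:S}.

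Two obstacles remain. The flux accumulates over unlimited time, and the evader cannot mirror several pursuers at once. Both can be overcome at an arbitrarily small cost in $q$. The evader spreads out while the pursuers are far away. It also ranks the pursuers, and mirrors a later one only when that pursuer is much closer than all the earlier ones.

To state this precisely, scale space and time so that $D=1$, and let $r_e(0)=0$. For $t\ge1/4$ and a position $y$ with $\|y\|<\nu t$, put
\[
\rho_i=\|y-r_i(t)\|,\qquad b_j=\Big(\frac1t+\sum_{i=1}^j\frac1{\rho_i}\Big)^{-1},\qquad 0\le j\le k.
\]
Below, $\nabla$ and $\dive$ act on $y$. The derivative $\partial_t$ is taken at fixed $y$ and includes the motion of the pursuers.

\begin{proposition}[Evasion Field]\label{prop:field}
Let $0<q<S-(d-1)$ and $0\le j\le k$. There are a scalar function $g_j$ of $(t,y,r_1,\dots,r_j)$ and a vector function $w_j$ of $(t,y,r_1,\dots,r_j,u_1,\dots,u_j)$, smooth where $\rho_1,\dots,\rho_j>0$, and constants $v_j<\nu$ and $c_j,C_j'>0$ depending only on $d,\nu,q,j$, with the following properties. For all paths of the pursuers, almost every $t\ge1/4$, and all $\|y\|<\nu t$ with $\rho_1,\dots,\rho_j>0$,
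\begin{align}
\|w_j\|&\le v_j,\label{eq:Fa}\\
|\partial_tg_j|+\|\nabla g_j\|+\|\nabla w_j\|&\le C_j'/b_j,\label{eq:Fb}\\
\big|g_j+\tfrac54\ln t-q\ln(b_j/t)\big|&\le C_j',\label{eq:Fc}\\
\partial_tg_j+w_j\cdot\nabla g_j+\dive w_j&\ge c_j/b_j.\label{eq:Fd}
\end{align}
\end{proposition}

The construction is in Appendix~\ref{app:field}.

\subsection{Capture Probability \& Mutual Information}
Inequality~\eqref{eq:Fd} says that a density bounded by a multiple of $e^{g_k}$ remains so under the flow of $w_k$. This gives the lower bound.

\begin{theorem}[Lower Bound for Every Sensor]\label{thm:lower}
For every $s\in(d-1,S)$ there are an evader policy and a constant $C=C(d,\nu,k,s)$ such that the following hold for all $\epsilon<D/2$.

(i) Against any fixed paths of the pursuers, capture has probability at most $C(\epsilon/D)^s$.

(ii) Any scheme that captures this evader with probability at least $p$ satisfies
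\[
I(\Xi;M)\ge p\,\big(s\ln(D/\epsilon)-\ln C\big)-\ln2 .
\]
\end{theorem}
\begin{pf}
Take $D=1$, $r_e(0)=0$ and $q=s-(d-1)$. Let $g=g_k$ and $w=w_k$ be as in Proposition~\ref{prop:field}. The seed $\Xi$ is uniform in the open ball of radius $\nu$. The evader follows $y(t)=t\,\Xi$ until $t=1/4$, and then follows $\dot y=w$.

The field $w$ is measurable in $t$ and smooth in $y$, with locally bounded derivatives away from the pursuers. By~\eqref{eq:Fa}, the solution respects the speed limit and stays in $\|y\|<\nu t$. It therefore exists and is unique until it meets a pursuer. If that happens, the evader stops. The path on $[0,t]$ depends only on $\Xi$ and the pursuers' paths on $[0,t]$, so this is a policy.

Fix the pursuers' paths, and let $C$ denote constants depending only on $d,\nu,k,s$. On $[0,1/4]$ we have $\rho_i\ge1/2$ for all $i$, so there is no capture. At $t=1/4$ the position is uniform in a ball of radius $\nu/4$, and $|g|\le C$ there by~\eqref{eq:Fc}.

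Let $f(t,\cdot)$ be the density of $y(t)$ on the event that no pursuer has yet been met. The flow is injective, so Liouville's formula and~\eqref{eq:Fd} give, along each solution,
\[
\frac{\mathrm d}{\mathrm dt}\ln f(t,y(t))=-\dive w\le\frac{\mathrm d}{\mathrm dt}\,g(t,y(t)).
\]
With~\eqref{eq:Fc} and $t\ge1/4$, this yields
\[
f(t,y)\le Ce^{g(t,y)}\le C\,t^{-5/4}\big(\min_i\rho_i\big)^q .
\]
If capture occurs, there is a first time at which $\min_i\rho_i=\epsilon$. Relative speeds are at most $2$, so $\epsilon/2\le\min_i\rho_i\le2\epsilon$ during the next $\epsilon/4$ units of time. Consequently
\[
\frac\epsilon4\,\Pr(\text{capture})\le\int_{1/4}^\infty\!\int_{\{\min_i\rho_i\le2\epsilon\}}f(t,y)\,\mathrm dy\,\mathrm dt\le C\epsilon^{q+d}.
\]
This proves (i).

For (ii), the record determines the pursuers' paths for all time. Capture is therefore an event defined by the pair $(\Xi,M)$. Its probability $p_1$ under the joint law is at least $p$. By (i), its probability $p_0$ under the product of the marginal laws is at most $C\epsilon^s$. The data-processing inequality gives
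\[
I(\Xi;M)\ge p_1\ln\frac{p_1}{p_0}+(1-p_1)\ln\frac{1-p_1}{1-p_0}\ge p\ln\frac1{p_0}-\ln2 ,
\]
and (ii) follows. \qed
\end{pf}

\begin{remark}[Number of Noisy Samples]
{\rm Suppose that every reading is the output of a memoryless channel of capacity $c>0$ nats. The chain rule gives $I(\Xi;M)\le c\,\E N$. Every capturing scheme then needs at least $(S-o(1))\,c^{-1}\ln(D/\epsilon)$ samples on average against some policy, however it combines past readings.}\oprocend
\end{remark}

\section{Design of Quantized Update Law}\label{se:quantized}
For the upper bounds we use only the pursuer that is nearest at time $0$, and we write $x=r_e-r_p$. The pursuer stores a unit heading $u$ and a length $L>0$. The sensor sees $x$ at the sampling times and knows $(u,L)$ from its earlier readings.

In this section, after each reading, $x$ will lie in the ball
\[
\Ball(u,L)=\{x\in\real^d:\|x\|^2\le L\,u\cdot x\},
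\]
which has the segment from $0$ to $Lu$ as a diameter. The choice is suggested by Section~\ref{se:lower}, since the velocity~\eqref{eq:mirror} points along the outward normal of such a ball. Define
\begin{equation}\label{eq:h}
A_1=d(1+\nu),\qquad A_2=2\ln(90d^3),\qquad h=\frac{\sqrt{A_2}}{\sqrt{A_1}+\sqrt{A_2}} .
\end{equation}
If $x\in\Ball(u,L)$ and the pursuer moves with velocity $u$ for time $hL/2$, the new relative position $x'$ satisfies
\begin{equation}\label{eq:reach}
\big\|x'-\tfrac12(1-h)Lu\big\|\le\tfrac12(1+\nu h)L .
\end{equation}

\begin{proposition}[Weighted Cover]\label{prop:cover}
The ball~\eqref{eq:reach} is covered by finitely many balls $\Ball(n_i,L_i)$, with $\|n_i\|=1$, such that $L_i\ge hL/4$ and
\[
\sum_i(L_i/L)^{\Sq}\le\tfrac12 .
\]
\end{proposition}

The proof is in Appendix~\ref{app:cover}. We fix one such cover, and rotate and scale it for each $(u,L)$. The weights allow a code in which a long word is sent only when it buys a large decrease in $L$.

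\begin{theorem}[Capture with Finitely Many Bits]\label{thm:quantized}
There is a quantized scheme that guarantees capture within time $\Sq D$, using at most $\Sq\log_2\big(4D/(h\epsilon)\big)$ bits.
\end{theorem}
\begin{pf}
Start with $u=x(0)/D$ and $L=D$, so that $x(0)\in\Ball(u,L)$. While $L>\epsilon$, the pursuer moves with velocity $u$ and samples at
\[
t_{j+1}=t_j+hL/2 .
\]
The sensor reports the first index $i$ with $x(t_{j+1})\in\Ball(n_i,L_i)$, and $(u,L)$ is replaced by $(n_i,L_i)$.

The integers $\ell_i=\lfloor\Sq\log_2(L/L_i)\rfloor$ are positive, and $\sum_i2^{-\ell_i}\le2\sum_i(L_i/L)^{\Sq}\le1$. By Kraft's inequality, there is a prefix-free code with these lengths. Each update multiplies $L$ by a factor between $h/4$ and $2^{-1/\Sq}$. The process therefore ends at a length $L_{\rm end}\in(h\epsilon/4,\epsilon]$, and at that time $\|x\|\le L_{\rm end}\le\epsilon$.

The word lengths sum to at most $\Sq\log_2(D/L_{\rm end})$, because the logarithms telescope. The elapsed time is at most $\frac D2(1-2^{-1/\Sq})^{-1}\le\Sq D$. \qed
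\end{pf}

\begin{remark}[Time-to-capture]
{\rm For any $\beta>0$, the guaranteed time can be reduced to $(1+\beta)D/(1-\nu)$ with a number of extra bits that does not depend on $\epsilon$. Begin with $m$ rounds of the rule of \citet{Maity23a}, moving to the last reported position, with reports rounded to accuracy $\gamma$. The separations satisfy $D_{j+1}\le\nu D_j+2\gamma$, and round $j$ takes time at most $D_j+\gamma$. These rounds thus take time at most $(D+3m\gamma)/\eta$. One more finite reading supplies a heading $u$ within angle $\pi/3$ of $x$. Then $x\in\Ball(u,L)$ for $L=2(\nu^mD+2\gamma/\eta)$, and the law above finishes within time $\Sq L$. It remains to take $m$ large and then $\gamma$ small.}\oprocend
\end{remark}

\section{Self-triggered Pursuit with Noisy Samples}\label{se:noisy}
Covering and rounding waste some bits at every sample. We avoid this loss by taking frequent samples, most of which only bias a small random turn. Since $\Sq\le26S$, it suffices to treat large $S$.

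Let $K\ge2$ be an absolute constant, to be fixed in Appendix~\ref{app:step}. In this section and in that appendix we use the parameters
\[
\lambda=S+K,\quad s=\lambda+K+1,\quad h=\lambda^{-10},\quad T_0=\frac{1-\nu}{1+\nu},\quad \psi=\sqrt{\frac{2(d-1)(1+\nu)h}{\lambda}} .
\]
For $u\cdot x>0$, let $z=\ln\big(L/(u\cdot x)\big)$. Call $(x,u,L)$ \emph{regular} if $u\cdot x\ge\|x\|/16>0$ and $|z|\le1/5$. A regular triple satisfies
\begin{equation}\label{eq:regular}
0.8L\le u\cdot x\le\|x\|\le20L .
\end{equation}
Define the weight
\begin{equation}\label{eq:W}
W(x,u,L)=\Big(\frac{u\cdot x}{\|x\|^2}\Big)^{s}e^{-\lambda z^2/2}
\end{equation}
for regular triples, and put $W=0$ otherwise. The level sets of the first factor bound the balls of Section~\ref{se:quantized}. The second factor keeps $L$ close to the component of $x$ along the heading.

Next we define a reference update $Q$ of $(u,L)$, which uses no information about the evader. Let $\omega$ be a uniformly random unit vector orthogonal to $u$, and let $\zeta$ have density $\frac12e^{-|\zeta|}$. Under $Q$, the pair $(u',L')$ is drawn as follows, with all choices independent.
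\begin{itemize}
\item[(a)] With probability $1-2\eta h$, set $u'=u\cos\psi+\omega\sin\psi$ and $L'=Le^{-\eta h}$.
\item[(b)] With probability $\eta h$, set $u'=u$ and $L'=Le^{\zeta/\sqrt\lambda}$.
\item[(c)] With probability $\eta h$, take $u'$ uniform on the unit sphere and set $L'=Le^{\zeta/\sqrt\lambda}$.
\end{itemize}

\begin{proposition}[Increasing Weight]\label{prop:step}
There are absolute constants $K$ and $S_1$ such that the following holds when $S\ge S_1$. If $(x,u,L)$ is regular and $x'=x+(1+T_0)hL(w-u)$ with $\|w\|\le\nu$, then
\[
\E_Q\,W(x',u',L')\ge(1+\eta h)\,W(x,u,L).
\]
\end{proposition}

The proof is in Appendix~\ref{app:step}. The sensor is obtained by reweighting $Q$ with $W$.

\begin{theorem}[Capture with Nearly Minimal Information]\label{thm:noisy}
Let $S\ge S_1$ and $s=S+2K+1$. There is a capturing scheme such that, against every policy, $\E N<\infty$ and
\[
I(\Xi;M)\le s\ln(40D/\epsilon).
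\]
Moreover, $P^*(\epsilon)\ge\big(\epsilon/(40D)\big)^s$.
\end{theorem}
\begin{pf}
Start with $u=x(0)/D$ and $L=D$. This triple is regular and has weight $W_0=D^{-s}$. While $L>\epsilon/20$, the pursuer moves with velocity $u$ and samples at
\[
t_{j+1}=t_j+(1+T_0)hL .
\]
The new relative position $x'$ has the form required in Proposition~\ref{prop:step}, with $w$ the evader's average velocity. The sensor reports a pair $(u',L')$ whose density with respect to $Q$ is
\begin{equation}\label{eq:sensor}
\frac{W(x',u',L')}{\E_Q\,W(x',\cdot,\cdot)},
\end{equation}
and the pursuer adopts this pair. The denominator is positive by Proposition~\ref{prop:step}, and the new triple is regular almost surely. Once $L\le\epsilon/20$, the pursuer stops. At that time $\|x\|\le\epsilon$ by~\eqref{eq:regular}.

Let $W_j$ be the weight after the $j$-th reading. The preceding flight began with $L>\epsilon/20$, and $\|x'-x\|\le2hL$. Hence $\|x'\|\ge L/2\ge\epsilon/40$, and $W_j\le(40/\epsilon)^s$.

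Fix a policy and a value of its seed. The evader's position at each sampling time is then a function of the earlier readings. Let $\mathbf Q$ be the law of the record, possibly infinite, obtained by drawing every reading from $Q$ under the same stopping rule. This law depends on neither the policy nor the seed. By~\eqref{eq:sensor} and Proposition~\ref{prop:step}, on $\{N\ge m\}$ the first $m$ readings have density with respect to $\mathbf Q$ at most
\[
\prod_{j=1}^m\frac{W_j}{(1+\eta h)W_{j-1}}\le\frac{\Gamma}{(1+\eta h)^{m}},\qquad\Gamma=\Big(\frac{40D}\epsilon\Big)^s .
\]
Thus $\Pr(N\ge m)\le\Gamma(1+\eta h)^{-m}$. In particular $\E N<\infty$, and capture has probability one.

The same bound shows that the conditional law $\mathbf P_\Xi$ of the whole record satisfies $\mathbf P_\Xi\le\Gamma\,\mathbf Q$. The mutual information $I(\Xi;M)$ is at most the average relative entropy of $\mathbf P_\Xi$ with respect to any fixed law, so $I(\Xi;M)\le\ln\Gamma$.

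Finally, a blind pursuer can draw a record from $\mathbf Q$ and follow the corresponding path, staying put once that path ends. For each seed, the records that lead to capture have $\mathbf P_\Xi$-probability one, and hence $\mathbf Q$-probability at least $1/\Gamma$. \qed
\end{pf}

\paragraph*{Proof of Theorem~\ref{thm:main}:} Letting $s$ increase to $S$ in Theorem~\ref{thm:lower} gives the lower bounds in~\eqref{eq:mainI} and~\eqref{eq:mainP}. The lower bound in~\eqref{eq:mainB} follows from~\eqref{eq:basic}, and the upper bound from Theorem~\ref{thm:quantized}. Next,
\[
1\le\frac{\Sq}{S}\le\bigg(\sqrt{\frac d{d-1}}+\sqrt{\frac{2\ln(90d^3)}{d-1}}\bigg)^2 .
\]
The right side is less than $26$ at $d=2$ and decreases to $1$. For the upper bounds in~\eqref{eq:mainI} and~\eqref{eq:mainP}, use Theorem~\ref{thm:noisy} if $S\ge S_1$. If $S<S_1$, use~\eqref{eq:basic} and $\Sq\le S+25S_1$. Thus $C_0=\max\{2K+1,25S_1\}$ has the required property. \qed

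\section{Conclusions}\label{se:conclusions}
As the capture radius tends to zero, a fixed team of self-triggered pursuers needs $(d-1)(1+\nu)/(1-\nu)+O(1)$ bits of mutual information per halving of the radius to capture a slower evader that watches it. The $O(1)$ term is bounded by an absolute constant. One pursuer that stores only a heading and a length comes within this constant of the lower bound, so further memory and further pursuers can lower the rate by at most $C_0$.

We have not found the exact rate for given $d$ and $\nu$, nor shown that the ratios in Theorem~\ref{thm:main} converge. The value of $C_0$ given by our proof is large. For deterministic quantized sensing in a fixed dimension, the bounds differ by a constant factor. The upper bounds also assume that the sensor can be designed, and they make no claim about a prescribed noise model. Closing these gaps, and treating teams whose size grows as $\epsilon\to0$, are natural next steps.

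\appendix

\section{Derivation of the Evasion Field}\label{app:field}
We prove Proposition~\ref{prop:field} by induction on $j$. Write $\mathcal E_j$ for the left side of~\eqref{eq:Fd}. For $j=0$, take $g_0=-\frac54\ln t$ and $w_0=3y/(4t)$. Then $b_0=t$, $\|w_0\|\le3\nu/4$ and $\mathcal E_0=(3d-5)/(4t)\ge1/(4t)$, so all four properties hold.

Suppose that they hold for some $j<k$. Write
\[
b=b_j,\qquad\rho=\rho_{j+1},\qquad n=(y-r_{j+1})/\rho,\qquad u=u_{j+1}.
\]
Then $1/b_{j+1}=1/b+1/\rho$. Since $b^2(t^{-2}+\sum_{i\le j}\rho_i^{-2})\le1$, we have $\|\nabla b\|\le1$ and $|\partial_tb|\le1$. Also $\nabla\rho=n$ and $\partial_t\rho=-n\cdot u$.

The assumption on $q$ is equivalent to $\mu<\nu$, where $\mu=q/(q+2(d-1))$. Choose $\delta>0$ such that
\[
v_{j+1}:=\max\{v_j,\mu\}+\delta<\nu,\qquad\delta C_j'\le c_j/2 .
\]
Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For a constant $\Lambda\ge1$ chosen below, put
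\[
\ell=\frac1\Lambda\ln\frac b\rho,\qquad\vartheta=1-\chi(\ell-1),\qquad\gamma=q\,\chi(\ell-2),\qquad a=\frac{\gamma}{\gamma+2(d-1)},
\]
and define
\begin{align*}
g_{j+1}&=g_j-q\Lambda\int_{-\infty}^{\ell}\chi(\tau-2)\,\mathrm d\tau,\\
w_{j+1}&=\vartheta\,w_j+a\big(2(n\cdot u)n-u\big)+\delta n .
\end{align*}
As the new pursuer comes closer, the old field is switched off first, and the mirror term is switched on afterwards. In particular, $\vartheta\gamma=\vartheta a=0$ everywhere.

Since $a\le\mu$ and reflection preserves length, \eqref{eq:Fa} holds for $j+1$. The first derivatives of $\ell$ and $n$ are $O(1/b+1/\rho)$, which gives~\eqref{eq:Fb}. The difference $g_{j+1}-g_j$ equals $-q\max\{0,\ln(b/\rho)\}$ up to an error of at most $3q\Lambda$. As $\ln(b_{j+1}/b)=-\ln(1+b/\rho)$, this gives~\eqref{eq:Fc}. It remains to prove~\eqref{eq:Fd}.

Where $\ell\le1$, we have $g_{j+1}=g_j$ and $w_{j+1}=w_j+\delta n$. By~\eqref{eq:div},
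\[
\mathcal E_{j+1}=\mathcal E_j+\delta\,n\cdot\nabla g_j+\frac{\delta(d-1)}\rho\ge\frac{c_j}{2b}+\frac\delta\rho .
\]

Where $\ell\ge1$, we have $1/b\le e^{-\Lambda}/\rho$. In the following estimates, the implied constants do not depend on $\Lambda$. Differentiating $g_{j+1}$ gives
\[
\nabla g_{j+1}=\frac{\gamma n}\rho+O(1/b),\qquad\partial_tg_{j+1}=-\frac{\gamma\,n\cdot u}\rho+O(1/b).
\]
The gradients of $\vartheta$ and $a$ are $O(1/(\Lambda\rho))$. Using $\vartheta\gamma=0$ and~\eqref{eq:div}, we obtain
\begin{align*}
w_{j+1}\cdot\nabla g_{j+1}&=\frac{\gamma(a\,n\cdot u+\delta)}\rho+O(1/b),\\
\dive w_{j+1}&=\frac{(d-1)(2a\,n\cdot u+\delta)}\rho+O\Big(\frac1b+\frac1{\Lambda\rho}\Big).
\end{align*}
In $\mathcal E_{j+1}$, the coefficient of $(n\cdot u)/\rho$ is $-\gamma+a(\gamma+2(d-1))=0$. Therefore
\[
\mathcal E_{j+1}\ge\frac{\delta-O(e^{-\Lambda}+1/\Lambda)}\rho\ge\frac\delta{2\rho}\ge\frac{\delta}{4b_{j+1}}
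\]
for $\Lambda$ large enough. So~\eqref{eq:Fd} holds with $c_{j+1}=\min\{c_j/2,\delta/4\}$. \qed

\section{Derivation of the Weighted Cover}\label{app:cover}
We prove Proposition~\ref{prop:cover}. In this appendix $s=\Sq$ and $h$ is given by~\eqref{eq:h}, so that $s\eta=A_1/(1-h)+A_2/h$. Define $R$, $\alpha$ and $\psi\in(0,\pi/2)$ by
\[
R=\frac{(1+\nu h)L}2,\qquad\alpha=\frac{1-h}{1+\nu h},\qquad\tan^2\psi=\frac{d(1-\alpha)}{s\alpha}=\frac{A_1h}{s(1-h)} .
\]
The ball~\eqref{eq:reach} has center $\alpha Ru$ and radius $R$. We have
\begin{equation}\label{eq:gap}
s(\eta h-\tan^2\psi)=A_2 .
\end{equation}
Hence $\tan^2\psi\le h\le1-\alpha$. Since $1-\cos\psi\le\frac12\tan^2\psi$, it follows that
\begin{equation}\label{eq:cos}
\cos\psi-\alpha\ge(1-\alpha)/2>0 .
\end{equation}

\paragraph*{From caps to balls:} Suppose that the caps of angular radius $\psi$ with centers $n_i$ cover the unit sphere. Let $x\ne0$ lie in the ball~\eqref{eq:reach}, so that $\|x\|^2\le(1-\alpha^2)R^2+2\alpha R\,u\cdot x$. The vector $v=(1-\alpha^2)Rx/\|x\|^2+\alpha u$ satisfies
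\[
\|v\|^2=\alpha^2+(1-\alpha^2)\,\frac{(1-\alpha^2)R^2+2\alpha R\,u\cdot x}{\|x\|^2}\ge1 .
\]
Thus $n_i\cdot v\ge\cos\psi$ for some $i$. This says that $x\in\Ball(n_i,L_i)$, where
\[
L_i=\frac{(1-\alpha^2)R}{\cos\psi-\alpha\cos\varphi_i}=\frac{(1-\eta h/2)(1-\alpha)}{\cos\psi-\alpha\cos\varphi_i}\,L
\]
and $\varphi_i$ is the angle between $n_i$ and $u$. The point $0$ lies in all of these balls. The last numerator is at least $h/2$ and the denominator is at most $2$, so $L_i\ge hL/4$. Using $1/\cos\psi\le\exp(\frac12\tan^2\psi)$ and~\eqref{eq:gap}, we get
\[
\Big(\frac{L_i}L\Big)^s\le e^{-A_2/2}H(\varphi_i)=\frac{H(\varphi_i)}{90d^3},\qquad H(\varphi)=\Big(\frac{(1-\alpha)\cos\psi}{\cos\psi-\alpha\cos\varphi}\Big)^s .
\]
It suffices to find a cover by caps with $\sum_iH(\varphi_i)\le45d^3$.

\paragraph*{Number of caps:} We follow the argument of \citet{Rogers}. Let $m(\tau)$ be the normalized measure of a cap of radius $\tau\in(0,\pi]$. The ratio $m(\tau)/\tau^{d-1}$ is proportional to $\int_0^1(\sin(\tau v)/\tau)^{d-2}\,\mathrm dv$, which is nonincreasing in $\tau$. Hence
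\begin{equation}\label{eq:cap}
m(c\tau)\ge c^{d-1}m(\tau),\qquad0<c\le1 .
\end{equation}
A maximal $(\psi/d)$-separated subset of the sphere therefore has at most $(2d)^{d-1}/m(\psi)$ points. Choose $\lceil e(d-1)\ln(2d)/m(\psi)\rceil$ independent uniformly random caps of radius $(1-1/d)\psi$. Each has measure at least $m(\psi)/e$, so a given point is missed by all of them with probability at most $(2d)^{-(d-1)}$. For some choice, at most $1/m(\psi)$ points of the separated set are missed. Add a cap at each of these points, and give all the caps radius $\psi$. They now cover the sphere, and their number is at most
\[
\frac{e(d-1)\ln(2d)+2}{m(\psi)}\le\frac{3d^2}{m(\psi)} .
\]

\paragraph*{Average weight:} The derivative of $H(\varphi)\sin^d\varphi$ on $(0,\pi)$ has the sign of
\[
d\,c\,(\cos\psi-\alpha c)-s\alpha(1-c^2),\qquad c=\cos\varphi .
\]
This polynomial in $c$ has degree at most two, is positive at $1$ and is negative at $-1$. It has exactly one root between them, and by the definition of $\psi$ that root is $\cos\psi$. Since $H(\psi)=1$,
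\[
H(\varphi)\sin^d\varphi\le\sin^d\psi\qquad\text{for }0\le\varphi\le\pi .
\]
Moreover $H$ is decreasing, and by~\eqref{eq:cos},
\[
H(0)=\Big(1+\frac{\alpha(1-\cos\psi)}{\cos\psi-\alpha}\Big)^s\le\Big(1+\frac{\alpha\tan^2\psi}{1-\alpha}\Big)^s=\Big(1+\frac ds\Big)^s\le e^d .
\]
On $[0,\psi]$ these bounds give $H\sin^{d-2}\varphi=(H\sin^d\varphi)^{1-2/d}H^{2/d}\le e^2\sin^{d-2}\psi$. On $[\psi,\pi/2]$ the same function is at most $\sin^d\psi/\sin^2\varphi$. On $[\pi/2,\pi]$ it is at most $H(\pi/2)\le\sin^d\psi$. As $\psi\le\frac\pi2\sin\psi$,
\[
\int_0^\pi H(\varphi)\sin^{d-2}\varphi\,\mathrm d\varphi\le\Big(\frac{\pi e^2}2+1+\frac\pi2\Big)\sin^{d-1}\psi\le15(d-1)\int_0^\psi\sin^{d-2}\varphi\,\mathrm d\varphi .
\]
The average of $H$ over the sphere is thus at most $15d\,m(\psi)$. After a uniformly random rotation of the cover, the expectation of $\sum_iH(\varphi_i)$ is at most $45d^3$. Some rotation satisfies this bound. \qed

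\section{Derivation of the Increase in Weight}\label{app:step}
We prove Proposition~\ref{prop:step}, with the parameters of Section~\ref{se:noisy}. The constant $K$ is chosen first, and $S_1$ is then taken large in terms of $K$. We always assume $\lambda\ge10(K+1)$. Under this assumption, all implied constants are absolute and do not depend on $K$. From $S=(d-1)/T_0$ we have
\begin{equation}\label{eq:params}
\frac{d-1}\lambda=T_0\Big(1-\frac K\lambda\Big),\qquad\eta=(1+\nu)T_0,\qquad\frac1\lambda\le T_0\le\eta<1 .
\end{equation}
By scaling, assume $L=1$. Then $\|x'-x\|\le2h$. Let $\theta$ be the angle between $u$ and $x$, and put
\[
T=\tan^2\theta,\qquad J=\sqrt\lambda\,|z|,\qquad W=W(x,u,1),\qquad W'=W(x',u',L').
\]
We write $\E_a$, $\E_b$ and $\E_c$ for expectations conditional on the three branches of $Q$. By~\eqref{eq:regular}, replacing $x$ by $x'$ changes each of $\ln\|x\|$, $\ln(u\cdot x)$ and $\cos\theta$ by $O(h)$.

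\paragraph*{Case I, $\cos\theta<1/8$:} Here $W\le(8\|x\|)^{-s}$. In branch (c), the event $u'\cdot x'\ge\|x'\|/2$ has probability $m(\pi/3)\ge3^{-(d-1)}$, by~\eqref{eq:cap}. On this event $|\ln(u'\cdot x')|\le4$. Given such a $u'$, the new value $z'$ of $z$ satisfies $|z'|\le\lambda^{-1/2}$ with probability at least $e^{-4\sqrt\lambda-1}$. The new triple is then regular, and $W'\ge e^{-1}(2\|x\|)^{-s}$. Since $d-1\le\lambda\le s$ and $\eta h\ge\lambda^{-11}$,
\[
\frac{\E_QW'}W\ge\eta h\,\frac{\E_cW'}W\ge\lambda^{-11}\Big(\frac43\Big)^{\lambda}e^{-4\sqrt\lambda-2}\ge2
\]
for large $\lambda$.

\paragraph*{Case II, $\cos\theta\ge1/8$ and $|z|>1/10$:} In branch (b) we have $z'=z+O(h)+\zeta/\sqrt\lambda$. The event $|z'|\le\lambda^{-1/2}$ corresponds to an interval of values of $\zeta$ of length $2$, contained in $[-J-2,J+2]$. Its probability is at least $e^{-J-2}$. On this event the new triple is regular and $W'\ge e^{J^2/2-1}W$. Therefore
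\begin{equation}\label{eq:jump}
\frac{\E_bW'}W\ge e^{J^2/2-J-3}.
\end{equation}
This estimate holds for every regular triple with $\cos\theta\ge1/8$. In the present case $J>\sqrt\lambda/10$, so $\eta h\,\E_bW'\ge2W$ for large $\lambda$.

\paragraph*{Case III, $\cos\theta\ge1/8$ and $|z|\le1/10$:} Now $T\le63$. Since $\psi\le2\sqrt h$, every outcome of branch (a) is regular. With $\ell=\ln L$, the function $V=-\ln W$ is
\[
V=2s\ln\|x\|-s\ln(u\cdot x)+\frac\lambda2\big(\ell-\ln(u\cdot x)\big)^2 .
\]
Consider derivatives in $\ell$, along unit directions in $x$, and along a great circle in $u$. By~\eqref{eq:regular}, those of $V$ of orders one to three are $O(\lambda)$. Within distance $O(\sqrt h)$ of the current triple, the derivatives of $e^{-V}$ of order $i\le3$ are therefore $O(\lambda^iW)$.

In branch (a), the variables $x$ and $\ell$ change by $O(h)$, and $u$ turns by $\psi$ toward $\omega$. Averaged over $\omega$, the first derivative along this turn vanishes. The second derivative averages to $\Delta_uW/(d-1)$, where $\Delta_u$ is the Laplacian on the unit sphere. Taylor's formula and $\|w\|\le\nu$ give
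\begin{equation}\label{eq:taylor}
\frac{\E_aW'}W\ge1+hG-O(\lambda^3h^{3/2}),
\end{equation}
where
\[
G=(1+T_0)\big(u\cdot\nabla_xV-\nu\|\nabla_xV\|\big)+\frac{1+\nu}\lambda\,\frac{\Delta_uW}W+\eta\,\partial_\ell V .
\]
The remainder in~\eqref{eq:taylor} is $O(h\lambda^{-2})=O(\eta h/\lambda)$.

We next bound $G$ from below. Let $\rho=\|x\|$, and put
\[
\sigma=s-\lambda z,\qquad a=s+\lambda z,\qquad Z=\frac{(1+T_0)\cos\theta}\rho=e^z\,\frac{1+T_0}{1+T}.
\]
Both $\sigma$ and $a$ lie in $[0.9\lambda,1.2\lambda]$, and $Z\le3$. In polar coordinates, $V=s\ln\rho-s\ln\cos\theta+\lambda z^2/2$ with $z=\ell-\ln\rho-\ln\cos\theta$. Hence
\[
\rho\,\partial_\rho V=\sigma,\qquad\partial_\theta V=a\tan\theta,\qquad\partial_\theta^2V=a(1+T)+\lambda T,\qquad\partial_\ell V=\lambda z .
\]
The formulas below follow for $\theta>0$, and extend to $\theta=0$ by continuity. First,
\begin{align*}
(1+T_0)\,u\cdot\nabla_xV&=Z(\sigma-aT),\\
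(1+T_0)\|\nabla_xV\|&=Z\sqrt{(1+T)(\sigma^2+a^2T)}=Z\sqrt{(\sigma+aT)^2+4\lambda^2z^2T}\\
&\le Z(\sigma+aT)+O(\lambda z^2T).
\end{align*}
As $\sigma=a-2\lambda z$ and $\eta=(1+\nu)T_0$, the first term of $G$ is at least
\[
-(1+\nu)\big(aZ(T-T_0)+2\lambda zZT_0\big)-O(\lambda z^2T).
\]
Second,
\[
\frac{\Delta_uW}W=(\partial_\theta V)^2-\partial_\theta^2V-(d-2)\cot\theta\,\partial_\theta V=a(a-1)T-a(d-1)-\lambda T .
\]
Using $a-1=\lambda(1+z)+K$ and~\eqref{eq:params}, the second term of $G$ equals
\[
(1+\nu)\Big(a(1+z)T-aT_0+\frac{aK}\lambda(T+T_0)-T\Big).
\]
The third term is $(1+\nu)T_0\lambda z$. Adding the three terms gives
\begin{align}
\frac G{1+\nu}\ge{}&a(1+z-Z)(T-T_0)+T_0z\big(2\lambda(1-Z)+\lambda z\big)\notag\\
&+\Big[\frac{aK}\lambda(T+T_0)-T+(K+1)T_0z\Big]-O(\lambda z^2T).\label{eq:sum}
\end{align}

Put $X=|T-T_0|$. From $Z=e^z-e^z(T-T_0)/(1+T)$ and $T\le63$, we obtain
\[
a(1+z-Z)(T-T_0)\ge\frac{\lambda X^2}{80}-O(\lambda z^2X),\qquad|1-Z|=O(|z|+X).
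\]
The bracket in~\eqref{eq:sum} is at least $KT_0/2$, because $a\ge0.9\lambda$, $K\ge2$ and $|z|\le1/10$. Since $T\le T_0+X$,
\begin{align*}
\frac G{1+\nu}&\ge\frac{KT_0}2+\frac{\lambda X^2}{80}-O\big(\lambda X(z^2+T_0|z|)+\lambda T_0z^2\big)\\
&\ge\frac{KT_0}2-O\big(\lambda z^4+\lambda T_0z^2\big).
\end{align*}
The last step minimizes over $X$ and uses $T_0\le1$. Now $\lambda z^2=J^2$, and $\lambda z^4=J^4/\lambda\le T_0J^4$ by~\eqref{eq:params}. Thus there is an absolute constant $C_1$, independent of $K$, such that
\begin{equation}\label{eq:G}
G\ge\eta\Big(\frac K2-C_1(1+J^4)\Big).
\end{equation}

Finally, combine branches (a) and (b), using~\eqref{eq:taylor}, \eqref{eq:G} and~\eqref{eq:jump}. The right side of~\eqref{eq:G} is $O(\lambda^2)$ in absolute value. The factor $1-2\eta h$ and the Taylor remainder therefore cost at most $3\eta h$ together, when $\lambda$ is large. We obtain
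\[
\frac{\E_QW'}W\ge1+\eta h\Big(\frac K2-3-C_1(1+J^4)+e^{J^2/2-J-3}\Big).
\]
The function $C_1(1+J^4)-e^{J^2/2-J-3}$ is bounded above on $J\ge0$. Choose $K\ge2$ so that $K/2-4$ is at least its supremum. Then choose $S_1$ so that $S\ge S_1$ implies all the requirements on $\lambda$ made above. In each of the three cases, $\E_QW'\ge(1+\eta h)W$. \qed

\end{document}
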